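# Layer Contracts and Hulls: A Converse to Arrow's Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider bounded losses on an atomless probability space and a convex premium principle whose monotone and cash-invariant hull is finite. We determine when a fixed family of contracts of finite pseudo-dimension, priced by the hull, achieves the optimum for every loss and every risk-averse expected utility maximizer. This happens if and only if the hull is generated, through the stop-loss order, by risks with a bounded number of values. Every optimal contract then consists of boundedly many layers. Deductibles alone suffice if and only if the principle has the same hull as a function of the actuarial value. For any cash-invariant risk measure preserving the stop-loss order, we also show that $n$ layers give at least as good a capital guarantee, over all losses and all law-invariant convex counterparties, as any cash-invariant family of pseudo-dimension $n+1$.

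**Key words:** Arrow's theorem, constrained infimal convolution, layer reinsurance, monotone and cash-invariant hulls, pseudo-dimension, stop-loss order.

## 1 Introduction

A policyholder who faces the loss $S$ and buys the indemnity $Y$ at the premium $\pi(Y)$ is left with

$$S-Y+\pi(Y).$$

The choice of $Y$ is an infinite-dimensional problem. Arrow [2] showed that it collapses to the choice of one number if the premium depends only on the actuarial value $\mathbb E[Y]$. Whatever the loss, every risk-averse policyholder then buys a deductible contract $(S-a)_+$.

The same issue arises in the regulation of insurance groups. Filipović and Kupper [8, 9] admit only transfers built from given legally enforceable notes, so that group capital is a constrained infimal convolution. In [8] they introduce the monotone and cash-invariant hull and compute it for the traditional premium principles. This leaves open for which risk measures a finite-dimensional supply of contracts is enough, and which contracts should be supplied.

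We answer these questions for bounded losses and for families of contracts that are fixed before the loss and the counterparty are known. Such a family, closed under adding cash, is called a *catalogue*. We measure its size by its pseudo-dimension, which is finite for linear spans of finitely many notes and for the usual nonlinear parametric families. There are three main results.

1. Let $\pi$ be convex with finite hull $\rho$. A finite-dimensional catalogue, priced by $\rho$, achieves the optimum for all losses and all risk-averse expected utility maximizers if and only if, for some $n$,
$$\rho(X)=\rho_n(X):=\inf\{\rho(V)\mid X\preceq V,\ V\text{ takes at most }n+1\text{ values}\}\quad\text{for all }X.$$
Here $\preceq$ is the stop-loss order. In that case all optimal contracts have at most $n$ layers. Law invariance of $\rho$ is part of the conclusion. For deductibles, Arrow's hypothesis is necessary up to passing to the hull.

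2. Let $\rho$ be cash-invariant and preserve $\preceq$, convex or not, and let $n\ge1$. Against all law-invariant convex counterparties, $n$ layers yield at most the capital of unconstrained risk sharing under $\rho_n$. No catalogue of dimension $n+1$ has a better guarantee.

3. Let $\pi$ be any lower semicontinuous premium principle, such as value-at-risk. Consider losses whose support is an interval $[0,M]$, and contracts under which both parties' shares increase with the loss. If a catalogue of dimension $n$ dominates all such contracts in stop-loss order, then so do $n$ layers.

Earlier work mostly gives sufficient conditions. Stop-loss order proofs of Arrow's theorem are found in [11, 12]. Layers are known to be optimal for expected shortfall [7, 13] and expectiles [5] against broad classes of counterparties. Ludkovski and Young [14] obtain ladders of deductibles for distortion risk measures and raise the question for law-invariant convex ones. Smooth preferences on both sides lead to coinsurance instead [19]. The closest converse known to us is due to Wang, Wang and Zitikis [22], who single out mixtures of the mean and expected shortfall by requiring that contracts with deductibles be efficient for two given parties. Here the counterparty varies, and the form of the contracts is derived.

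Section 2 fixes the setting, and Section 3 introduces $\rho_n$. Section 4 states the main results. Section 5 applies them to risk measures from [8], and Section 6 returns to group capital. Most proofs are in the appendix.

## 2 Ingredients

Positive values are losses. A function $\rho$ is *monotone* if $X\le Y$ implies $\rho(X)\le\rho(Y)$, and *cash-invariant* if $\rho(X+c)=\rho(X)+c$. This is the case $\mathcal P=-L^\infty_+$, $\Pi=-1$ of [8]. A real-valued function with both properties is 1-Lipschitz. If it is also convex, we call it a *convex risk measure*.

- The space $L^\infty$ over an atomless probability space, with the *stop-loss order*
$$X\preceq Y\quad:\Leftrightarrow\quad C_X\le C_Y,\qquad C_X(d):=\mathbb E[(X-d)_+].$$
Following [16], a real-valued cash-invariant function that preserves $\preceq$ is called *consistent*. A random variable is *simple* if it takes finitely many values.

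- A *premium principle*, that is, a proper function $\pi:L^\infty\to(-\infty,\infty]$. Its *hull* [8] is
$$\rho(X)=\inf\{\pi(Y)+c\mid X\le Y+c\}.\tag{1}$$

  *Facts:* The hull is the greatest monotone cash-invariant minorant of $\pi$. If $\pi$ is convex and $\rho(0)>-\infty$, then $\rho$ is a convex risk measure. Constraints such as $Y\ge0$ are imposed by setting $\pi=\infty$ where they fail.

- A *catalogue* $\mathcal H$, that is, a nonempty set of locally bounded Borel functions $h:\mathbb R\to\mathbb R$ which is closed under adding constants. Points $x_1,\dots,x_k$ are *shattered* if there are thresholds $r_1,\dots,r_k$ such that the vectors $(h(x_i)-r_i)_i$, $h\in\mathcal H$, realize all $2^k$ strict sign patterns. The supremum of such $k$ is the (pseudo-)*dimension* $\dim\mathcal H$.

  *Facts:* For a vector space, $\dim\mathcal H$ is the linear dimension. It is finite whenever $h(x)$ is computed from $x$ and a fixed number of parameters by a bounded number of arithmetic operations, exponentials and comparisons. See Chapters 8 and 11 in [1].

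  *Example 1:* The catalogue $\mathcal D$ of *deductibles* $c+(x-a)_+$. The difference of two members is monotone, so $\dim\mathcal D\le2$.

  *Example 2:* The catalogue $\mathcal L_n$ of contracts with at most $n$ *layers*,
$$h(x)=c+\sum_{j=1}^n(x\wedge b_j-a_j)_+,\qquad a_1\le b_1\le a_2\le\dots\le b_n.$$

- The *policyholders*. Each minimizes $\mathbb E[\ell(\cdot)]$ for some smooth $\ell:\mathbb R\to\mathbb R$ with $\ell'>0$ and $\ell''>0$.

**Lemma 2.1.** $\dim\mathcal L_n\le2n+1$.

*Proof.* Let $x_1<\dots<x_k$ be shattered. Members of $\mathcal L_n$ are nondecreasing and 1-Lipschitz. The patterns $(+,-)$ and $(-,+)$ on neighbouring points therefore give $0<r_{i+1}-r_i<x_{i+1}-x_i$. Take $h$ with pattern $(-,+,-,+,\dots)$. For odd $i$ the interval $[x_i,x_{i+1}]$ meets a layer, and for even $i$ no layer covers it. Hence $\lfloor k/2\rfloor\le n$. $\square$

## 3 The $n$-Layer Hull

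We apply the hull construction to the order $\preceq$ and to risks with few values.

**Definition 3.1.** *Let $\rho:L^\infty\to\mathbb R$ be monotone and cash-invariant. For $n\ge1$, its $n$-layer hull is*
$$\rho_n(X):=\inf\{\rho(V)\mid X\preceq V,\ V\text{ takes at most }n+1\text{ values}\}.$$
*The rank of $\rho$ is the least $n\ge1$ with $\rho=\rho_n$, and $\infty$ if there is none.*

The function $\rho_n$ is cash-invariant and preserves $\preceq$. Finite rank thus implies consistency. If $\rho$ is consistent, then so is $\rho_n$, and $\rho\le\rho_{n+1}\le\rho_n$.

Rank at most $n$ is Arrow's hypothesis applied layer by layer. The next two lemmas are proved in Section B.

**Lemma 3.2.** *A consistent $\rho$ has rank at most $n$ if and only if, for some $\Phi:\mathbb R^n_+\times\mathbb R^n_+\to(-\infty,\infty]$,*
$$\rho(X)=\inf\Big\{d_0+\Phi\Big((d_j-d_{j-1})_j,\ \big(\mathbb E[(X\wedge d_j-d_{j-1})_+]\big)_j\Big)\Big\}\quad\forall X\in L^\infty,\tag{2}$$
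*where the infimum runs over all $d_0\le\dots\le d_n$ with $X\le d_n$.*

The second lemma explains the name of $\rho_n$.

**Lemma 3.3.** *Let $S,Y\in L^\infty$ and $Y\preceq V$, where $V$ takes at most $n+1$ values. Then some $h\in\mathcal L_n$ satisfies $h(S)\preceq V$ and $S-h(S)\preceq S-Y$.*

## 4 Sufficient Catalogues

Until Section 4.1, $\pi$ is convex and its hull $\rho$ is finite.

**Definition 4.1.** *A catalogue $\mathcal H$ is sufficient if, for all $S\in L^\infty$ and all policyholders $\ell$,*
$$\inf_{h\in\mathcal H}\mathbb E\big[\ell\big(S-h(S)+\rho(h(S))\big)\big]=\inf_{Y\in L^\infty}\mathbb E\big[\ell\big(S-Y+\rho(Y)\big)\big].\tag{3}$$

Pricing by $\rho$ means that one may buy a larger cover and discard the excess, as in Section 6 of [8]. By (1), the right-hand side of (3) is the same for $\pi$ as for $\rho$. Since $\rho\le\pi$, any catalogue that achieves the optimum at the original prices is sufficient.

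Our first main result is proved in Sections C and D.

**Theorem 4.2.** *Let $\pi$ be convex with finite hull $\rho$, and let $n\ge1$. The following are equivalent:*

(i) *$\mathcal L_n$ is sufficient;*

(ii) *$\rho=\rho_n$;*

(iii) *for all $S,Y\in L^\infty$ there is $h\in\mathcal L_n$ with $S-h(S)+\rho(h(S))\preceq S-Y+\rho(Y)$.*

*Moreover, if any catalogue of dimension at most $n+1$ is sufficient, then* (i)–(iii) *hold.*

**Corollary 4.3.** *Let $r$ be the rank of $\rho$ and $d$ the least dimension of a sufficient catalogue, with $d=\infty$ if there is none. Then*
$$r\le\max\{d-1,1\},\qquad d\le2r+1.$$
*If these numbers are finite, the right-hand side of (3) has a minimizer. It is unique up to a constant and equals $h(S)$ for some $h\in\mathcal L_r$. Every optimal indemnity at the prices $\pi$ has this form too.*

*Proof.* The inequalities follow from Theorem 4.2 and Lemma 2.1. Up to constants, the set $\{h(S)\mid h\in\mathcal L_r\}$ is compact in $L^\infty$, because the $a_j,b_j$ can be confined to $[-\|S\|_\infty,\|S\|_\infty]$. This gives existence. Uniqueness follows from convexity of $\rho$ and strict convexity of $\ell$. Finally, an optimizer for $\pi$ is one for $\rho$. $\square$

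Finiteness of the rank can be read off the subgradients. Call a simple $W$ *separated* if there is a strictly positive, strictly increasing function $z$ on its range with
$$\rho(X)\ge\rho(W)+\mathbb E[z(W)(X-W)]\quad\forall X\in L^\infty.$$
The next three results are proved in Section E.

**Proposition 4.4.** *Let $\rho$ be law-invariant and $n\ge1$. If $\rho$ has rank at most $n$, then every separated $W$ takes at most $2n+1$ values. If every separated $W$ takes at most $n+1$ values, then $\rho$ has rank at most $n$.*

For deductibles we obtain the converse of Arrow's theorem.

**Theorem 4.5.** *Let $\pi$ be convex with finite hull $\rho$. Then $\mathcal D$ is sufficient if and only if*
$$\rho(X)=\inf_{d\in\mathbb R}\big\{d+\psi\big(\mathbb E[(X-d)_+]\big)\big\}\quad\forall X\in L^\infty\tag{4}$$
*for some nondecreasing convex $\psi:[0,\infty)\to(-\infty,\infty]$. Equivalently, $\pi$ has the same hull as the principle which charges $\psi(\mathbb E[Y])$ for $Y\ge0$ and $\infty$ otherwise.*

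The attachment points must be adjustable, since a fixed finite list of notes is sufficient only in the two trivial cases.

**Proposition 4.6.** *Some finite-dimensional vector space is a sufficient catalogue if and only if $\rho-\rho(0)$ is the expectation or the essential supremum.*

### 4.1 The Best Guarantee in a Given Dimension

If the rank is infinite, every finite-dimensional catalogue loses something. Layers remain a best choice in the following sense. For a counterparty with risk measure $\eta$, put
$$\rho\,\square_{\mathcal H}\,\eta(S):=\inf_{h\in\mathcal H}\{\rho(h(S))+\eta(S-h(S))\},\qquad\tau\,\square\,\eta(S):=\inf_{Y\in L^\infty}\{\tau(Y)+\eta(S-Y)\}.$$
We say that $\mathcal H$ *guarantees* a continuous function $\tau:L^\infty\to\mathbb R$ if
$$\rho\,\square_{\mathcal H}\,\eta\le\tau\,\square\,\eta\quad\text{for all law-invariant convex risk measures }\eta.$$
The restriction to $\mathcal H$ then costs no more than raising the risk measure from $\rho$ to $\tau$. The proof of our second main result is in Section F.

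**Theorem 4.7.** *Let $\rho$ be consistent, not necessarily convex, and let $n\ge1$. Then $\mathcal L_n$ guarantees $\rho_n$. If $\mathcal H$ guarantees $\tau$, and either $\dim\mathcal H\le n+1$ or $\mathcal H=\mathcal L_n$, then $\tau\ge\rho_n$.*

For instance, let $e(\mathcal H)\in[0,\infty]$ be the supremum of $\rho\,\square_{\mathcal H}\,\eta(S)-\rho\,\square\,\eta(S)$ over all $S$ and all such $\eta$. Taking $\tau=\rho+\text{const}$ gives
$$e(\mathcal L_n)=\sup_X\big(\rho_n(X)-\rho(X)\big)\le e(\mathcal H)\qquad\text{whenever }\dim\mathcal H\le n+1.$$
By Lemma 2.1, layers are thus optimal for each $\rho$ up to a factor two in the dimension. The proof uses losses of large range, and we make no such claim for losses confined to a fixed interval.

### 4.2 The Case of a Non-Convex Premium Principle

Let $\mathcal C$ be the set of contracts with $h(0)=0$ for which $h(x)$ and $x-h(x)$ are nondecreasing on $[0,\infty)$. If $\pi(h(S))<\infty$, write
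$$N_S(h):=S-h(S)+\pi(h(S)).$$
Call $\mathcal H$ *complete* if the following holds whenever the law of $S$ has support $[0,M]$ for some $M>0$. For each $g\in\mathcal C$ with finite premium there is $h\in\mathcal H\cap\mathcal C$ with finite premium and $N_S(h)\preceq N_S(g)$.

This is the dominance property in [11]. It asks for one contract that all risk-averse policyholders weakly prefer. In return, neither convexity nor law invariance is needed. The proof is in Section G.

**Theorem 4.8.** *Let $\pi$ be lower semicontinuous for $\|\cdot\|_\infty$, and let $n\ge1$. If some catalogue of dimension at most $n$ is complete, then so is $\mathcal L_n$.*

## 5 Examples

Each $\pi$ below is convex, is bounded below by $\mathbb E[\cdot]$ plus a constant, and does not increase under conditional expectation. Its hull inherits these properties and is consistent by Theorem A.1.

A subgradient $Z\ge0$ of $\pi$ with $\mathbb E[Z]=1$ is also a subgradient of $\rho$ at the same point, because the tangent is a monotone cash-invariant minorant of $\pi$. We use the rounding $Y^D$ of Section A.

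### 5.1 Expected Shortfall and Expectiles

Expected shortfall with tail probability $\alpha$ is (4) with $\psi(m)=m/\alpha$.

More generally, let a consistent $\rho$ depend only on the expected shortfalls at $p_1,\dots,p_k$. With $G_X$ as in Section A, take the minimum of the line $p\mapsto p\operatorname{ess\,sup}X$ and of supporting lines of $G_X$ at the $p_j$. This is $G_V$ for some $V\succeq X$ with at most $k+1$ values and $\rho(V)=\rho(X)$. So the rank is at most $k$.

A convex expectile $e$ has rank at most 2, since rounding onto $\{\operatorname{ess\,inf}X,e(X),\operatorname{ess\,sup}X\}$ preserves it. These ranks agree with the contracts found in [5, 7].

### 5.2 $L^p$-Deviation and Semi-Deviation Principles

Let $\alpha>0$, $1\le p<\infty$, and
$$\pi(Y)=\mathbb E[Y]+\alpha\|Y-\mathbb E[Y]\|_p\quad\text{or}\quad\pi(Y)=\mathbb E[Y]+\alpha\|(Y-\mathbb E[Y])_+\|_p.$$

**Proposition 5.1.** *The hull has rank at most 2 for $p=1$, and infinite rank for $p>1$.*

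*Proof.* For $p=1$ and $D=\{\operatorname{ess\,inf}Y,\mathbb E[Y],\operatorname{ess\,sup}Y\}$ we have $\pi(Y^D)=\pi(Y)$. Hence (1) gives $\rho_2\le\rho$.

For $p>1$, let $W$ vanish off a set $A$ of probability $\varepsilon<1/2$ and take $k$ values in $[1,2]$ on $A$. Let $U$ be $W-\mathbb E[W]$ or its positive part, respectively, and put
$$g=\operatorname{sign}(U)|U|^{p-1}/\|U\|_p^{p-1}.$$
By Hölder's inequality, $Z=1+\alpha(g-\mathbb E[g])$ is a subgradient of $\pi$ at $W$. It is strictly increasing in $W$. Moreover,
$$\mathbb E[g]\le\mathbb E[g1_A]\le\varepsilon^{1/p},\qquad g\ge-\big(2\varepsilon^{1-1/p}/(1-2\varepsilon)\big)^{p-1}.$$
So $Z>0$ for small $\varepsilon$, and $W$ is separated. As $k$ is arbitrary, Proposition 4.4 applies. $\square$

### 5.3 Hulls of Expected Losses

Let $\pi(Y)=\mathbb E[g(Y)]$ for a proper convex $g$ with $g(x)-x$ bounded below.

**Proposition 5.2.** *If $g$ is real-valued and piecewise linear with $k$ kinks, the hull has rank at most $k+1$. If $g$ is differentiable and strictly convex near a point $x_0$ with $g'(x_0)=1$, the rank is infinite.*

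*Proof.* In the first case, rounding $Y$ onto the kinks and its essential bounds preserves $\pi(Y)$. In the second, choose $W$ with arbitrarily many values on both sides of $x_0$, so close to it that $g'(W)>0$. Choose their probabilities so that $\mathbb E[g'(W)]=1$. Then $W$ is separated. $\square$

The second case includes the entropic and monotone mean-variance risk measures. It also includes the hulls of the logarithmic risk measure and, for $p>1$, of the mean-$L^p$ and $L^p$-semi-moment risk measures of [8]. None of them admits a sufficient catalogue of finite dimension.

## 6 Economic Interpretation

Consider a group with total loss $S$. Its $m$ subsidiaries use convex risk measures $\rho^1,\dots,\rho^m$ of finite ranks $n_1,\dots,n_m$, and the parent uses any law-invariant convex risk measure $\eta$. With unrestricted transfers, the group's capital is $\rho^1\square\cdots\square\,\rho^m\square\,\eta(S)$.

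The convex risk measure $\rho^2\square\cdots\square\,\eta$ does not increase under conditional expectation, so it is consistent. By Theorem 4.2(iii) and compactness, the first subsidiary has an optimal share $h_1(S)$ with $h_1\in\mathcal L_{n_1}$. Repeat the argument with $S-h_1(S)$, a nondecreasing piecewise linear function of $S$. The $i$-th step adds at most $2n_i$ kinks.

Hence the capital under legal constraints, equation (26) in [8], equals the unrestricted capital for a suitable finite set of notes. It is enough to take cash, quota shares of the units, and $2\sum_in_i$ stop-loss notes on $S$ with suitably chosen retentions.

If a subsidiary has a consistent risk measure of infinite rank, Theorem 4.7 with $\tau=\rho$ shows that no finite-dimensional catalogue achieves full diversification for all losses and parents. A regulator who prescribes $\rho$ and admits a catalogue of dimension $n+1$ has, in the worst case, prescribed at least $\rho_n$. By admitting $n$ layers, the regulator prescribes no more than $\rho_n$.

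## A Some Facts on the Stop-Loss Order

Let $q_X$ be the left quantile function of $X$, and put $G_X(p):=\int_{1-p}^1q_X(u)\,du$. This function is concave, and $G_X(p)/p$ is the expected shortfall. The following facts are standard [10].

- $X\preceq Y$ if and only if $G_X\le G_Y$, if and only if $\mathbb E[\ell(X)]\le\mathbb E[\ell(Y)]$ for all nondecreasing convex $\ell$. In particular, $\mathbb E[X\mid\mathcal G]\preceq X$.
- $\mathbb E[X1_A]\le G_X(\mathbb P[A])$, with equality if the values of $X$ on $A$ are at least those off $A$.
- $G_{X+Y}\le G_X+G_Y$, with equality if $X$ and $Y$ are nondecreasing functions of one random variable.

**Theorem A.1** (Cherny and Grigoriev [6], together with earlier results cited there). *For a convex risk measure $\rho$ on $L^\infty$ over an atomless space, the following are equivalent: law invariance; consistency; and $\rho(\mathbb E[X\mid\mathcal G])\le\rho(X)$ for all $X$ and all sub-$\sigma$-algebras $\mathcal G$.*

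Let $D\subset\mathbb R$ be finite with $X\le\max D$. Interpolate $C_X$ linearly between the points of $D$, and continue with slope $-1$ to the left and by zero to the right. The result is $C_{X^D}$ for a $D$-valued variable $X^D$, the *rounding* of $X$. This is the splitting used in dual quantization [17].

By convexity, $X\preceq X^D$. Moreover, $X^D\preceq V$ for every $D$-valued $V\succeq X$. If $\min D\le X$, then $\mathbb E[X^D]=\mathbb E[X]$.

## B Proofs of Lemmas 3.2 and 3.3

*Proof of Lemma 3.2.* Put $D=\{d_0,\dots,d_n\}$. The layer means $C_X(d_{j-1})-C_X(d_j)$ are the same for $X$ and $X^D$. If (2) holds, the term indexed by $D$ is therefore at least $\rho(X^D)\ge\rho_n(X)$. Hence $\rho=\rho_n$.

Conversely, the widths and the layer means determine the law of $X^D-d_0$. Let $\Phi$ be the value of $\rho$ at this law, and $\infty$ at arguments that do not occur. Then the right-hand side of (2) is $\inf_D\rho(X^D)=\rho_n(X)$. $\square$

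*Proof of Lemma 3.3.* Let $v_0<\dots<v_m$ be the values of $V$, where $m\le n$. With $w_j=v_j-v_{j-1}$ and $p_j=\mathbb P[V\ge v_j]$, we have
$$G_V(p)=v_0p+\sum_jw_j\min\{p,p_j\}.$$
Consider $U=v_0+\sum_jw_j\theta_j$, where $0\le\theta_j\le1$ and $\mathbb E[\theta_j]=p_j$. Subadditivity of $G$ gives $U\preceq V$. By weak compactness in $L^2$, we can choose the $\theta_j$ so that $R=S-U$ has minimal second moment.

The first-order condition says that each $\theta_j$ maximizes $\mathbb E[R\theta_j]$ under its constraints. By the Neyman–Pearson lemma, with $t_j=q_R(1-p_j)$,
$$\theta_j=1\text{ on }\{R>t_j\},\qquad\theta_j=0\text{ on }\{R<t_j\}.\tag{5}$$
Here $t_1\le\dots\le t_m$. So $(R,U)$ lies on the staircase which rises from $v_{j-1}$ to $v_j$ at $t_j$. Since $S=R+U$, this means $U=h(S)$, where $h\in\mathcal L_n$ has constant $v_0$ and layers $[t_j+v_{j-1},t_j+v_j]$.

Let $t\notin\{t_1,\dots,t_m\}$, $A=\{R>t\}$ and $p=\mathbb P[A]$. By (5), $\mathbb E[\theta_j1_A]=\min\{p,p_j\}$. Thus $\mathbb E[U1_A]=G_V(p)\ge\mathbb E[Y1_A]$, and
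$$C_R(t)=\mathbb E[(S-U-t)1_A]\le\mathbb E[(S-Y-t)1_A]\le C_{S-Y}(t).$$
By continuity in $t$, $R\preceq S-Y$. $\square$

## C Profiles of a Catalogue

A vector $y\in\mathbb R^N$ is a *profile* of $\mathcal H$ if, for each $\varepsilon>0$, there is a sequence $\xi_1<\xi_2<\cdots$ tending to $\infty$ with the following property. For all $x_1<\dots<x_N$ from the sequence, some $h\in\mathcal H$ satisfies $\max_i|h(x_i)-y_i|<\varepsilon$.

A *jump* of $y$ is a pair $\{i,i+1\}$ with $y_i\ne y_{i+1}$. We write $\operatorname{osc}y=\max y-\min y$. The next lemma adapts the model-theoretic bound on alternations along indiscernible sequences; see Chapter 2 in [21].

**Lemma C.1.** *Let $y\in\mathbb R^N$ be a profile of $\mathcal H$. Suppose either that $\mathcal H=\mathcal L_n$, or that $\dim\mathcal H\le n+1$ and $N\ge2n+3$. Then $y$ has at most $n$ pairwise disjoint jumps.*

*Proof.* Suppose there are $n+1$ disjoint jumps, each of size at least $4\varepsilon>0$. Take the sequence $(\xi_k)$ for this $\varepsilon$.

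If $\mathcal H=\mathcal L_n$, choose the $x_i$ with gaps larger than $\operatorname{osc}y+2\varepsilon$. No layer of the corresponding $h$ covers a gap $[x_i,x_{i+1}]$. Each of the $n+1$ gaps belonging to our jumps meets a layer, and any two of them are separated by another gap. This requires $n+1$ layers, a contradiction.

In the second case, some index $i_0$ belongs to none of the chosen jumps. Start from $x_i=\xi_{2i}$. For each chosen jump $\{i,i+1\}$, replace either $x_i$ or $x_{i+1}$ by $\xi_{2i+1}$. The tuple stays increasing. Hence we can make $h(\xi_{2i+1})$ be $\varepsilon$-close to either $y_i$ or $y_{i+1}$, independently for each jump, while $h(\xi_{2i_0})$ is $\varepsilon$-close to $y_{i_0}$.

Take the thresholds $(y_i+y_{i+1})/2$ at $\xi_{2i+1}$ and $y_{i_0}$ at $\xi_{2i_0}$. The functions $h\pm\varepsilon$ shatter these $n+2$ points, a contradiction. $\square$

For the rest of this section, $\rho$ is consistent, $W$ is simple, $c\in\mathbb R$, and
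$$\mathcal K:=\{Y\in L^\infty\mid W\preceq Y,\ \rho(Y)\le c\}.$$

**Lemma C.2.** *If $\mathcal K$ is unbounded in $L^1$, then $\rho(X)\le c$ whenever $\mathbb E[X]\le\mathbb E[W]$. In particular, $\rho_1(W)\le c$.*

*Proof.* For $Y\in\mathcal K$ we have $\mathbb E[W]\le\mathbb E[Y]\le c-\rho(0)$. The concave function $G_Y(p)-p\,\mathbb E[Y]$ vanishes at $0$ and $1$ and has maximum $\frac12\|Y-\mathbb E[Y]\|_1$. Hence $\sup_{Y\in\mathcal K}G_Y(p)=\infty$ for each $p\in(0,1)$.

Let $V$ be the rounding of $X$ onto its two essential bounds. Then $G_V$ is piecewise linear with at most one kink, and $G_V(1)\le\mathbb E[W]$. So $X\preceq V\preceq Y$ for some $Y\in\mathcal K$. For the last claim, take for $X$ the two-point rounding of $W$. $\square$

Given $\gamma>0$, choose a partition $A_1,\dots,A_N$ with $0<\mathbb P[A_i]\le\gamma$ such that $W$ is constant on each $A_i$ and nondecreasing in $i$. Note that $N\ge1/\gamma$. We identify $y\in\mathbb R^N$ with $\sum_iy_i1_{A_i}$. Put $B_j=A_j\cup\dots\cup A_N$ and
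$$\sigma_j(y):=\mathbb E[(y-W)1_{B_j}],\qquad Q_\gamma:=\{y\in\mathbb R^N\mid\rho(y)\le c,\ \sigma_j(y)\ge0\ \forall j\}.$$
For $y\in Q_\gamma$ we have $G_y\ge G_W$ at $0$ and at the points $\mathbb P[B_j]$, between which $G_W$ is affine. Thus $Q_\gamma\subset\mathcal K$. If $\mathcal K$ is bounded in $L^1$, then $Q_\gamma$ is compact.

If $y$ is not nondecreasing, it has two adjacent maximal constant blocks of which the left one is higher. *Pooling* replaces both by their conditional mean. This does not increase $\rho$, decreases no $\sigma_j$, strictly increases some $\sigma_j$, and removes a jump without creating one.

**Lemma C.3.** *Let $n\ge1$, and let $\mathcal H=\mathcal L_n$ or $\dim\mathcal H\le n+1$. If $Q_\gamma$ contains a profile of $\mathcal H$ for all small $\gamma$, then $\rho_n(W)\le c$.*

*Proof.* By Lemma C.1 and repeated pooling, $Q_\gamma$ contains a nondecreasing $y$ with at most $n$ disjoint jumps. Select disjoint jumps $\{i_1,i_1+1\},\dots,\{i_m,i_m+1\}$ greedily from the left, and put
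$$D=\{y_{i_1},\dots,y_{i_m},y_N\}.$$
This set has at most $n+1$ points and contains $\min y$ and $\max y$. It contains every $y_i$ except possibly those with $i=i_l+1$. Hence $\mathbb P[y\notin D]\le n\gamma$.

Let $a=\min W$, $b=\max W$ and $\beta=\mathbb P[W=b]$. Let $D'$ be the image of $D$ under the projection onto $[a,b]$. As $\max y\ge b$, we have $b\in D'$. Put $V=W^{D'}$. We claim that
$$C_V\le C_y+n\gamma(b-a).\tag{6}$$

Between consecutive points $u<u'$ of $D'$ there is no point of $D$. So the slope of $C_y$ varies there by at most $n\gamma$, and $C_y$ is within $n\gamma(b-a)$ of its chord. That chord lies above $C_V$, because $C_y\ge C_W$.

To the right of $b$, $C_V=0$. Let $u_0=\min D'$. If $u_0=a$, then $C_V=C_W$ to the left of $u_0$. Otherwise $u_0\le\min y$, so that $C_V$ and $C_y$ both have slope $-1$ there, and $C_V(u_0)\le C_y(u_0)$. This proves (6).

The slope of $C_V$ is at most $-\beta$ on $(-\infty,b)$. With $s=n\gamma(b-a)/\beta$, (6) therefore gives
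$$C_V(d+s)\le(C_V(d)-\beta s)_+\le C_y(d)\quad\forall d.$$
Thus $W\preceq V\preceq y+s$ and $\rho_n(W)\le c+s$. Let $\gamma\to0$. $\square$

## D Proof of Theorem 4.2

Assume (ii). Choose $V_k\succeq Y$ with at most $n+1$ values and $\rho(V_k)\le\rho(Y)+1/k$. Lemma 3.3 and consistency yield $h_k\in\mathcal L_n$ with
$$S-h_k(S)+\rho(h_k(S))\preceq S-Y+\rho(Y)+1/k.$$
Up to constants, which cancel on the left, $h_k(S)$ has a subsequence converging uniformly to some $h(S)$ with $h\in\mathcal L_n$. This gives (iii), and (iii) implies (i).

The remaining implications need three lemmas. For a finite partition $\mathcal G$, let $\rho_{\mathcal G}$ be the restriction of $\rho$ to the $\mathcal G$-measurable variables. Subgradients and conjugates refer to the pairing $\mathbb E[ZY]$. All $Z\in\operatorname{dom}\rho_{\mathcal G}^*$ satisfy $Z\ge0$ and $\mathbb E[Z]=1$, by Lemma 3.2 in [8].

**Lemma D.1.** *If some catalogue is sufficient, then $\rho$ is consistent.*

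*Proof.* Let $Z>0$ be a subgradient of $\rho_{\mathcal G}$ at $W$. We first show that it is a subgradient of $\rho$. Take $\ell=\exp$ and $S=\log Z+W-\rho(W)$. The objective in (3) is
$$\mathbb E[Ze^{\Delta(Y)}],\qquad\Delta(Y):=W-Y+\rho(Y)-\rho(W).$$
For $\mathcal G$-measurable $Y$, and so for all $h(S)$, it is at least $1+\mathbb E[Z\Delta(Y)]\ge1$. By sufficiency it is at least $1$ on all of $L^\infty$.

Convexity gives $\Delta(W+t(Y-W))\le t\Delta(Y)$ for $t\in(0,1]$. Hence $\mathbb E[Ze^{t\Delta(Y)}]\ge1$. Differentiating at $t=0$ yields $\mathbb E[Z\Delta(Y)]\ge0$, as claimed.

For the trivial partition we obtain $\rho\ge\rho(0)+\mathbb E[\cdot]$. So $1\in\operatorname{dom}\rho_{\mathcal G}^*$ for every $\mathcal G$, and each $Z$ in the relative interior of this domain is strictly positive. Each such $Z$ is a subgradient of $\rho_{\mathcal G}$ at some point (Theorems 23.4 and 23.5 in [20]). The first step gives
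$$\rho(Y)\ge\mathbb E\big[Z\,\mathbb E[Y\mid\mathcal G]\big]-\rho_{\mathcal G}^*(Z).$$
The supremum over the relative interior is $\rho(\mathbb E[Y\mid\mathcal G])$, by Corollary 12.2.2 in [20]. Every conditional expectation of $Y$ is a uniform limit of conditional expectations on finite partitions. So Theorem A.1 applies. $\square$

The next lemma plays the role of the density theorem of Arrow, Barankin and Blackwell [3].

**Lemma D.2.** *Let $\rho$ be convex and consistent, $c>\rho(W)$, and $Q_\gamma$ compact. Then $Q_\gamma$ contains a nondecreasing $y$ at which the restriction of $\rho$ to $\mathbb R^N$ has a subgradient $z$ with $0<z_1<\dots<z_N$.*

*Proof.* The function $\sum_j\log\sigma_j$ is upper semicontinuous on $Q_\gamma$ and finite at $W+c-\rho(W)$. Let $y$ be a maximizer. Then all $\sigma_j(y)$ are positive. Moreover, $y$ is nondecreasing, since pooling would otherwise improve it.

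Let $z$ be the multiple of $\sum_j1_{B_j}/\sigma_j(y)$ with mean one. It is positive and strictly increasing. If $y'\in\mathbb R^N$ and $\rho(y')\le c$, then $y+t(y'-y)\in Q_\gamma$ for small $t>0$, whence $\mathbb E[z(y'-y)]\le0$. For arbitrary $y'$, apply this to $y'-\rho(y')+c$ to obtain
$$\mathbb E[z(y'-y)]\le\rho(y')-c\le\rho(y')-\rho(y).\qquad\square$$

**Lemma D.3.** *Let $\mathcal H$ be sufficient, and let $\rho_{\mathcal G}$ have a subgradient $z$ at $y\in\mathbb R^N$ with $0<z_1<\dots<z_N$. If $x_{i+1}-x_i>\operatorname{osc}y$ for all $i$, then $y$ lies in the closure of $\{(h(x_i))_i\mid h\in\mathcal H\}$. In particular, $y$ is a profile of $\mathcal H$.*

*Proof.* The numbers $t_i=x_i-y_i+\rho(y)$ increase strictly. So there is a policyholder with $\ell'(t_i)=z_i$ for all $i$. Let $S=x_i$ on the $i$-th atom $A_i$ of $\mathcal G$.

Normalize $h\in\mathcal H$ by a constant so that $\rho(h(S))=\rho(y)$, and put $u_i=y_i-h(x_i)$. The subgradient inequality gives $\mathbb E[zu]\ge0$. The objective in (3) at $h(S)$ thus exceeds its value at $y$ by at least
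$$\sum_i\mathbb P[A_i]\big(\ell(t_i+u_i)-\ell(t_i)-\ell'(t_i)u_i\big).$$
By sufficiency, this sum can be made arbitrarily small. Each term is a nonnegative convex function of $u_i$ vanishing only at $0$. So $u$ can be made arbitrarily small. $\square$

Now let $\mathcal H$ be sufficient, with $\mathcal H=\mathcal L_n$ or $\dim\mathcal H\le n+1$. By Lemma D.1, $\rho$ is consistent. Let $W$ be simple and $c>\rho(W)$.

If $\mathcal K$ is unbounded in $L^1$, Lemma C.2 gives $\rho_n(W)\le c$. Otherwise Lemmas D.2 and D.3 provide a profile in each $Q_\gamma$, and Lemma C.3 gives the same bound. So $\rho_n=\rho$ on simple variables, and by continuity everywhere. $\square$

## E Proofs of Proposition 4.4, Theorem 4.5 and Proposition 4.6

*Proof of Proposition 4.4.* Let the rank be at most $n$, and let $W$ be separated with $N$ values. By Theorem 4.2 and Lemma D.3, these values in increasing order form a profile of $\mathcal L_n$. Lemma C.1 gives $\lfloor N/2\rfloor\le n$.

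For the second claim, let $W$ be simple and $c>\rho(W)$. We show $\rho_n(W)\le c$. By Lemma C.2 we may assume that $\mathcal K$ is bounded. Take $y,z$ from Lemma D.2. For all $X$,
$$\rho(X)\ge\rho(\mathbb E[X\mid y])\ge\rho(y)+\mathbb E\big[\mathbb E[z\mid y]\,(X-y)\big].$$
Since $\mathbb E[z\mid y]$ is a positive, strictly increasing function of $y$, the variable $y$ is separated. It thus takes at most $n+1$ values, and it lies in $\mathcal K$. $\square$

*Proof of Theorem 4.5.* That (4) implies sufficiency is Arrow's argument. Given $S,Y,d$, put $I=(Y-d)_+$ and choose $a$ with $C_S(a)=\mathbb E[I]$. For $t<a$,
$$C_{S\wedge a}(t)=C_S(t)-\mathbb E[I]\le C_{S-I}(t).$$
So $S\wedge a\preceq S-I\le S-Y+d$. If $\psi(\mathbb E[I])<\infty$, it follows that
$$S\wedge a+\rho((S-a)_+)\preceq S-Y+d+\psi(\mathbb E[I]).$$
Taking the infimum over $d$ gives (3).

Conversely, let $\mathcal D$ be sufficient, so that $\rho$ is consistent. Put
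$$\mathcal I=\{I\in L^\infty_+\mid\mathbb E[I]\le1\},\qquad\psi(m):=\sup_{I\in\mathcal I}\rho(mI).$$
Then $\psi$ is nondecreasing and convex. Since $X\le d+(X-d)_+$, we have "$\le$" in (4). Both sides of (4) are finite, monotone and cash-invariant. It is therefore enough to find, for simple $W$ and $c>\rho(W)$, numbers $d,m$ with
$$C_W(d)\le m,\qquad d+\rho(mI)\le c\quad\forall I\in\mathcal I.\tag{7}$$
If $\mathcal K$ is unbounded, Lemma C.2 gives (7) with $d=\min W$ and $m=\mathbb E[W]-d$.

Otherwise each $Q_\gamma$ contains a profile $y$ of $\mathcal D$. If $x_N-x_{N-1}>\operatorname{osc}y+2\varepsilon$, a deductible which is $\varepsilon$-close to $y$ has its attachment point beyond $x_{N-1}$. Letting $\varepsilon\to0$ shows $y_1=\dots=y_{N-1}\le y_N$.

As $\gamma\to0$, we obtain
$$d_k+m_k1_{E_k}/\mathbb P[E_k]\in\mathcal K,\qquad m_k\ge0,\quad\mathbb P[E_k]\to0.$$
Boundedness in $L^1$ lets us assume $(d_k,m_k)\to(d,m)$. We have $C_W(d_k)\le m_k$. Each $I\in\mathcal I$ satisfies $I\preceq1_{E_k}/\mathbb P[E_k]$ once $\|I\|_\infty\le1/\mathbb P[E_k]$, and then $d_k+\rho(m_kI)\le c$. Passing to the limit gives (7). $\square$

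*Proof of Proposition 4.6.* Full cover is optimal for the expectation, and no cover is optimal for the essential supremum.

Conversely, let $\mathcal H$ be a sufficient vector space of dimension $k$. Then $\rho$ is consistent. Suppose $\mathcal K$ is unbounded for some $W$ and $c$. By Lemma C.2, the convex function $\rho$ is bounded above, and hence constant, on the subspace $\{\mathbb E[X]=0\}$. Thus $\rho=\rho(0)+\mathbb E[\cdot]$.

Otherwise fix a simple $W$ and $c>\rho(W)$, and take $y$ from Lemma D.2. By Lemmas D.3 and C.1, $y$ has at most $2k$ jumps for small $\gamma$. So for small $\gamma$ it has a run of $k$ consecutive entries equal to some $v$.

Put $\xi_j=j(1+\operatorname{osc}y)$. The span in $\mathcal H^*$ of the evaluations at $\xi_j,\xi_{j+1},\dots$ is constant from some $j_0$ on. Choose $k$ points with indices at least $j_0+N$ whose evaluations generate this span. Complete them to an increasing $N$-tuple $x$, with indices at least $j_0$, in which they occupy the positions of the run.

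Subspaces of $\mathbb R^N$ are closed, so Lemma D.3 gives $h\in\mathcal H$ with $h(x_i)=y_i$. Then $h-v$ vanishes at the $k$ points, and hence at all $\xi_j$ with $j\ge j_0$. Thus $y\equiv v\ge\max W$ and $c\ge\rho(0)+\max W$. It follows that $\rho=\rho(0)+\operatorname{ess\,sup}$. $\square$

## F Proof of Theorem 4.7

Given $S$, $Y$ and $V\succeq Y$ with at most $n+1$ values, Lemma 3.3 provides $h\in\mathcal L_n$ with
$$\rho(h(S))+\eta(S-h(S))\le\rho(V)+\eta(S-Y).$$
Hence $\mathcal L_n$ guarantees $\rho_n$.

Let $\mathcal H$ guarantee $\tau$. By continuity, it suffices to show $\rho_n(W)\le c$ for simple $W$ and $c>\tau(W)$. By Lemmas C.2 and C.3, we may assume that $Q_\gamma$ is compact, and we need only find a profile in it.

Put $\xi_j=j(1+\operatorname{osc}W)$. For $x_1<\dots<x_N$ from this sequence, let $S=\sum_ix_i1_{A_i}$ and $T=S-W$. Then $T$ increases in $i$. As counterparty we take the adjusted expected shortfall [4]
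$$\eta(R)=\sup_{0<p\le1}\frac{G_R(p)-G_T(p)}{p},$$
which is a law-invariant convex risk measure with $\eta(T)=0$.

Since $\tau\,\square\,\eta(S)\le\tau(W)<c$, some $h\in\mathcal H$ satisfies $\rho(h(S))+\eta(S-h(S))<c$. Adding a constant to $h$, we arrange $\eta(S-h(S))=0$. Then $\rho(h(S))<c$ and
$$\mathbb E[(S-h(S))1_{B_j}]\le G_T(\mathbb P[B_j])=\mathbb E[(S-W)1_{B_j}]\quad\forall j.$$
So $y(x):=(h(x_i))_i$ belongs to $Q_\gamma$, a compact set which does not depend on $x$.

Cover $Q_\gamma$ by finitely many balls of radius $1/k$ centred in $Q_\gamma$. Colour each $N$-element subset $x$ of the sequence by a ball containing $y(x)$. By Ramsey's theorem [18], there is an infinite subsequence all of whose $N$-element subsets have the same colour. Let $y^k$ be the centre of that ball. Any cluster point of $(y^k)$ is a profile of $\mathcal H$ in $Q_\gamma$. $\square$

## G Proof of Theorem 4.8

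Let $\mathcal H$ be complete with $\dim\mathcal H\le n$, and let $S$ have support $[0,M]$. We identify contracts which agree on the support. Call $g\in\mathcal C$ with finite premium *efficient* for $S$ if $h\in\mathcal C$ and $N_S(h)\preceq N_S(g)$ imply $h=g$.

*Step 1: every contract with finite premium is dominated by an efficient one.* The contracts in $\mathcal C$ which dominate a given one form a compact subset of $C[0,M]$, by the Arzelà–Ascoli theorem and lower semicontinuity. Let $g$ minimize $\mathbb E[\exp N_S(\cdot)]$ on this set.

If $N_S(h)\preceq N_S(g)$, the two exponential moments agree. As $\mathbb E[e^X]=\int C_X(t)e^t\,dt$, so do the two laws. Both variables are continuous nondecreasing functions of $S$, so these functions coincide on $[0,M]$. Evaluation at $0$ shows that the premiums agree, and hence $h=g$.

*Step 2: shrinking the retention preserves efficiency.* Let $g$ be efficient. For a Borel function $\theta:[0,M]\to[\frac12,1]$, put
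$$s_\theta(x)=g(x)+\int_0^x\theta(t)(1-g'(t))\,dt,\qquad S_\theta=s_\theta(S),\qquad g_\theta=g\circ s_\theta^{-1}.$$
Then $\frac12\le s_\theta'\le1$ almost everywhere, $S_\theta$ has support $[0,s_\theta(M)]$, $g_\theta\in\mathcal C$, and $g_\theta(S_\theta)=g(S)$.

Suppose $N_{S_\theta}(h)\preceq N_{S_\theta}(g_\theta)$ with $h\in\mathcal C$. Add $S-S_\theta$ to both sides. All terms are nondecreasing functions of $S$, so $N_S(h\circ s_\theta)\preceq N_S(g)$. Thus $h\circ s_\theta=g$, and $g_\theta$ is efficient for $S_\theta$. By completeness, $g_\theta$ is the restriction of a member of $\mathcal H$.

*Step 3: counting layers.* Suppose that $[0,M]$ contains consecutive non-overlapping intervals $I_1,J_1,\dots,I_n,J_n$ such that $x-g(x)$ increases by some $a_j>0$ on $I_j$ and $g$ is not constant on $J_j$. Choose $b_j$ in the interior of $J_j$ with $g'(b_j)>0$, and put $x_j=s_{3/4}(b_j)$.

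For $\theta=\frac34+\sum_it_i1_{I_i}$ we have
$$s_\theta(b_j)-x_j=\sum_{i\le j}t_ia_i.$$
These $n$ numbers can be given arbitrary strict signs with arbitrarily small $t_i$. In particular, all $x_j$ remain in $(0,s_\theta(M))$. The number $g_\theta(x_j)-g(b_j)$ has the opposite sign. So members of $\mathcal H$ which vanish at $0$ shatter $x_1,\dots,x_n$. Adding small constants, we shatter $0,x_1,\dots,x_n$, contrary to $\dim\mathcal H\le n$.

Hence there are no such intervals. Every point of $[0,M]$ therefore has one-sided neighbourhoods on each of which $g$ or $x-g(x)$ is constant, since otherwise the intervals could be chosen successively closer to that point. By compactness, $g$ consists of finitely many separated layers. If there were more than $n$, then $n$ of them and the gaps preceding them would form such intervals. So $g\in\mathcal L_n$, and Step 1 completes the proof. $\square$
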